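# Optimal Remainders for Sparse Linear Aggregates under Unknown Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with unknown random design, a regression function bounded by $L$, and a noise level at most of order $L$. The dictionary has $M$ functions bounded by $L$, with $L_2$ norms at least $c_0$ and a normalized Gram matrix whose eigenvalues are at least $\kappa$. We determine how well a linear combination of the dictionary can mimic the best $s$-sparse one in $L_2$ loss, with leading constant one and confidence $1-\delta$. For $s\ge4$, $\kappa,\delta\le1/16$ and $c_0\le L/4$, the optimal remainder is of order
$$L^2\min\Big\{1,\ \frac{L^2s\log(eM/(s\delta))}{\kappa c_0^2\,n}\Big\}.$$
So, for this problem, no algorithm removes the factor $1/\kappa$ from the remainder of Bunea, Tsybakov and Wegkamp, nor, at confidence $1-1/n$, the logarithm. We also find the optimal $\ell_1$ rate for a sparse best linear approximation, and the order of the sample size needed for their empirical-norm oracle inequality. The last result corrects their Theorem 2.

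## 1 Introduction

We ask which factors in the oracle inequality of Bunea, Tsybakov and Wegkamp [3] can be removed by a better procedure. The framework is theirs. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair with
$$Y=f(X)+W,$$
where $X$ has an unknown law $\mu$ on a set $\mathcal X$. A dictionary $f_1,\dots,f_M$, $M\ge2$, is given. We write $\|\cdot\|$ for the norm of $L_2(\mu)$, $\|\cdot\|_n$ for its empirical version, and $\Psi$, $\Psi_n$ for the corresponding Gram matrices.

**Assumption (A1).** *$\mathbb E(W|X)=0$ and $\mathbb E(e^{|W|}|X)\le b$, where $b\geq1$.*

**Assumption (A2).** *The functions $f,f_1,\dots,f_M$ are bounded in absolute value by $L$.*

**Assumption (A3).** *$\Psi\succeq\kappa\,\mathrm{diag}(\Psi)$ and $\min_j\|f_j\|\ge c_0$, where $0<\kappa\le1$ and $0<c_0\le L$.*

The first part of (A3) is Assumption (A4) of [3]. Let $\mathcal P$ be the class of models satisfying (A1)–(A3), and set
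$$\gamma=\kappa c_0^2,\qquad V=L^2+2b.$$
Then $\Psi\succeq\gamma I$ and $\|f\|^2+\mathbb EW^2\le V$.

For $\lambda\in\mathbb R^M$, let $\mathsf f_\lambda=\sum_j\lambda_jf_j$, let $M(\lambda)$ count the non-zero coordinates, and let $|\lambda|_p$ be the $\ell_p$ norm. Put $R(\lambda)=\|\mathsf f_\lambda-f\|^2$, with minimizer $\lambda^*$. A *linear aggregate* is a function $\mathsf f_{\hat\lambda}$, where $\hat\lambda$ is any estimator with values in $\mathbb R^M$. It may be randomized, dense or hard to compute. It may use the dictionary and all the constants, but not $\mu$.

The aggregate studied in [3] is
$$\hat\lambda\in\arg\min_\lambda\Big\{\frac1n\sum_{i=1}^n(Y_i-\mathsf f_\lambda(X_i))^2+2r|\lambda|_{1,n}\Big\},\qquad|\lambda|_{1,n}=\sum_j\|f_j\|_n|\lambda_j|,\tag{1}$$
with $r=A\sqrt{\log(Mn)/n}$. The main result there has the form
$$\|\mathsf f_{\hat\lambda}-f\|_n^2+w|\hat\lambda-\lambda|_{1,n}\le C_0\|\mathsf f_\lambda-f\|_n^2+\Delta M(\lambda)\qquad\forall\lambda\in\mathbb R^M,\tag{2}$$
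with $C_0>1$, $w\asymp r$ and $\Delta\asymp r^2/\kappa$. Its probability bound calls for $A$ proportional to $L/c_0$ and for $n\gg M^2\log M$. Versions for the $L_2(\mu)$ loss appear in [5].

The factor $1/\kappa$ is usually regarded as a price of computational convenience. With fixed design and Gaussian errors, $\ell_0$ penalties and exponential weights avoid it [4], [13]. The lower bounds for sparse prediction that exhibit such a factor concern the Lasso [2], [7], separable penalties [20], or polynomial-time algorithms with sparse output [19]. We establish three properties that show it to be intrinsic to the present framework. The lower bounds assume
$$\kappa\le1/16,\qquad c_0\le L/4.\tag{3}$$

**P1. Optimality of the remainder.** For the $L_2(\mu)$ loss, leading constant one and sparsity $s\ge4$, every linear aggregate pays the factor $L^2/(\kappa c_0^2)$. Moreover, $\log(1/\delta)$ multiplies $s$ instead of being added to it. An upper bound matches this for all $n$ and $M$ when $V\asymp L^2$.

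**P2. Optimality of the $\ell_1$ rate.** If $\lambda^*$ is $s$-sparse, $s\ge4$, and $f$ need not lie in the span of the dictionary, the optimal $\ell_1$ error is proportional to $1/\kappa$ until it reaches the error of the zero estimator.

**P3. The necessary sample size.** Inequality (2) can hold on $\mathcal P$ with confidence $1-\delta$ if and only if $n\gtrsim L^2M\log(M/\delta)/\gamma$. In that range the aggregate (1) attains the rates of P1 and P2 for all $s\le1/\delta$.

## 2 Main bounds

Throughout, $1\le s\le M$ and $0<\delta\le1/16$. The letters $c,C,C_1$ denote positive absolute constants, which we do not optimize. Define
$$\ell=\log\frac{eM}{s\delta},\qquad\rho=\frac{L^2s\ell}{\gamma n},\qquad\bar\rho=\min(1,\rho).$$

**Theorem 1.** *Assume (3) and $s\ge4$. Let $n\ge1$ and $\tau=\min(1,\rho/2000)^{1/2}$. There exist a dictionary, a function $f$ and finitely many design measures such that, with $W=0$, each resulting model belongs to $\mathcal P$ and satisfies*
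$$M(\lambda^*)\le s,\qquad R(\lambda^*)\le(1-\tau^2)L^2.$$
*For every estimator $\hat\lambda$, each of the inequalities*
$$R(\hat\lambda)-R(\lambda^*)\ge\frac{L^2\tau^2}{48},\tag{4}$$
$$|\hat\lambda-\lambda^*|_1\ge\frac{L\tau}{13}\sqrt{\frac s\gamma}\tag{5}$$
*holds with probability greater than $\delta$ in at least one of these models.*

*Remark 1.* In this example $f$ is known and there is no noise. The whole cost comes from not knowing $\mu$, so the bounds remain true if $n$ counts labelled and unlabelled points together. For the same reason, (4) concerns linear aggregates only and does not extend to arbitrary estimators of $f$.

*Remark 2.* The closest earlier result is due to Shamir [15]. Using a one-dimensional covariate that is occasionally large, he showed that linear predictors competing with a Euclidean ball of radius $B$ incur a term $B^2/n$ in expected excess risk. See [18] for the resulting gap between linear and non-linear predictors. We borrow this mechanism. The use of a spike of probability about $1/s$, spread over $s$ coefficients, goes back to the Dirac comb example of [6]. The lower bound of [15] involves no sparsity, eigenvalue constraint or confidence level, and has no logarithmic factor. Our construction hides, among about $M/s$ blocks, the one block that can cancel the spike. This gives the product $s\log(eM/(s\delta))/\gamma$ while preserving (A3).

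**Theorem 2.** *For every $n\ge1$ there is an estimator $\hat\lambda$, depending on $s,\delta,\gamma,L,V$, such that in every model of $\mathcal P$, with probability at least $1-\delta$,*
$$R(\hat\lambda)+\sqrt{V\gamma\bar\rho/s}\;|\hat\lambda-\lambda|_1\le R(\lambda)+CV\bar\rho\qquad\text{for all }\lambda\text{ with }M(\lambda)\le s.\tag{6}$$

*Remark 3.* The estimator is a restarted mirror descent, as in [1], [8], [9], with truncated gradients, as in [11]. The fast rates in [1], [8], [9] require a risk minimizer that is sparse or nearly so. Theorem 2 does not, because its induction also covers sparse vectors outside the current search region.

The next two theorems concern the aggregate (1) and inequality (2) themselves.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Assume (A1)–(A3) and*
$$n\ge C_1\frac{L^2M\log(M/\delta)}\gamma,\qquad r\ge C_1\frac L{c_0}\sqrt{\frac{V\log(M/\delta)}n}.\tag{7}$$
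*Then, with probability at least $1-\delta$, the estimator (1) satisfies (2) with $C_0=1$, $w=r$, $\Delta=9r^2/\kappa$, and also*
$$R(\hat\lambda)+\frac r2|\hat\lambda-\lambda|_{1,n}\le R(\lambda)+\frac{29r^2}\kappa M(\lambda)\qquad\forall\lambda\in\mathbb R^M.\tag{8}$$

**Theorem 4.** *Assume (3), and let $w>0$, $C_0\ge1$, $\Delta\geq0$ be constants. If some estimator satisfies (2) with probability at least $1-\delta$ in every model of $\mathcal P$, then*
$$n>\frac{L^2M\log(M/\delta)}{80\gamma}\qquad\text{and}\qquad\Delta\ge\frac{w^2}{16C_0\kappa}.$$

*Remark 4.* The failure probability in Theorem 2 of [3] does not involve $\kappa$, and it tends to zero as $n\to\infty$ with $M$ fixed. Taking $n$ large and then $\kappa$ small in Theorem 4 shows that the statement cannot hold as printed. The cause is Lemma 3 of [3], whose proof applies the bound $L$ to an orthonormal basis of the span of the dictionary. Theorem 3 is a corrected version, in which $M^2$ is also reduced to $M$. Its proof uses standard tools, and the argument for leading constant one comes from [10]. The first part of Theorem 4 is a coupon collector argument, as used for least squares in [18].

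## 3 Optimal rate of aggregation

Let $\psi(s)$ be the infimum of the numbers $t$ for which some linear aggregate satisfies
$$\mathbb P\Big(R(\hat\lambda)\le\min_{M(\lambda)\le s}R(\lambda)+t\Big)\ge1-\delta$$
in every model of $\mathcal P$. Property **P1** follows at once from (4) and (6).

**Corollary 1.** *Assume (3) and $4\le s\le M$. For every $n\ge1$,*
$$cL^2\bar\rho\le\psi(s)\le CV\bar\rho.$$

Suppose that $V\asymp L^2$. If $s\le1/\delta$, then $\log(M/\delta)\le2\ell$. Hence, under (7) with the smallest admissible $r$, the aggregate (1) attains $\psi(s)$ up to a constant for all $4\le s\le\min(M,1/\delta)$, without knowing $s$ or $\kappa$. For $\delta=1/n$ this $r$ is the choice $A\sqrt{\log(Mn)/n}$ of [3].

In particular, linear aggregation ($s=M$) at confidence $1-1/n$ has optimal remainder $L^4M(\log n)/(\gamma n)$ in this range. The logarithm by which [3] exceeds the rate $M/n$ of [17], attained there in expectation with known $\mu$, is therefore unavoidable for the present problem.

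Theorem 1 also restricts larger leading constants.

**Corollary 2.** *Assume (3) and $s\ge4$. Suppose that a linear aggregate satisfies $R(\hat\lambda)\le C_0\min_{M(\lambda)\le s}R(\lambda)+t$, where $C_0\geq1$, with probability at least $1-\delta$ in every model of $\mathcal P$. Then*
$$(C_0-1)(1-\tau^2)+t/L^2\ge\tau^2/48.$$
*In particular, if $\rho\ge2000$, then $t\ge L^2/48$ whatever the value of $C_0$.*

*Remark 5.* Taking $\rho=2000$ shows that no leading constant permits a remainder $o(L^2\rho)$ uniformly in the parameters. Corollary 2 gives no restriction when $\rho$ is much smaller than $\min(1,C_0-1)$, and we do not claim that $1/\kappa$ is needed there. We also make no claim of optimality for $s\le3$.

## 4 Estimating the sparse coefficients

Let $\psi_1(s)$ be the infimum of the numbers $t$ for which some estimator satisfies $\mathbb P(|\hat\lambda-\lambda^*|_1\le t)\ge1-\delta$ in every model of $\mathcal P$ with $M(\lambda^*)\le s$. Take $\lambda=\lambda^*$ in (6) and use $R(\hat\lambda)\ge R(\lambda^*)$. Together with (5), this gives **P2**.

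**Corollary 3.** *Assume (3) and $4\le s\le M$. For every $n\ge1$,*
$$cL\sqrt{s\bar\rho/\gamma}\le\psi_1(s)\le C\sqrt{Vs\bar\rho/\gamma}.$$
*If $V\asymp L^2$ and $\rho\le1$, then*
$$\psi_1(s)\asymp\frac{L^2s}{\kappa c_0^2}\sqrt{\frac{\log(eM/(s\delta))}n}.$$

*Remark 6.* For $\delta=1/n$ and $s\le n$, this is the order $rs/(\kappa c_0)$ that the proof of Corollary 3 in [3] gives under a sup-norm approximation assumption. By (8) and the bound $\|f_j\|_n\ge c_0/2$ obtained in its proof, the aggregate (1) attains this order under (7) with no such assumption. By contrast, for well-specified fixed designs the Lasso estimates coefficients with a suboptimal dependence on the smallest eigenvalue [12].

## 5 Proofs of the theorems

*Proof of Theorem 1.* Dividing $f$, the $f_j$ and $c_0$ by $L$, we may take $L=1$. Then $\gamma\le1/256$. Put
$$m=\lfloor s/4\rfloor,\qquad N=\lfloor M/(2m)\rfloor-1,\qquad d=m(N+1).$$
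We have $m\ge s/7$, $2d\le M$ and $N\ge\max(1,2M/s-2)$, so that $2N\ge M/s$.

Split $\{1,\dots,d\}$ into blocks $I_0,\dots,I_N$ of size $m$. Let $v_k=m^{-1/2}\mathbf 1_{I_k}$, and let $\Pi$ be the projection onto the orthogonal complement of $v_0,\dots,v_N$. Define
$$\pi=12\gamma/m\le1/2,\qquad h=\sqrt{3\gamma/(1-\pi)}\le1/6.$$
For $\theta=(k,\epsilon)\in\{1,\dots,N\}\times\{-1,1\}$, generate $(U,Z)$ as follows.

- With probability $1-\pi$, set $U=1$ and $Z=h(v_0+\Pi\omega)$, where $\omega$ is uniform on $\{-1,1\}^d$.
- With probability $\pi$, set $U=0$ and $Z=\frac12\sum_{a=0}^N\xi_a\mathbf 1_{I_a}$, where $\xi\in\{-1,1\}^{N+1}$ has density $1+\epsilon\tau\xi_0\xi_k$ with respect to the uniform law.

Since $|\Pi\omega|_\infty\le2$, we have $|Z|_\infty\le1/2$. Since $(1-\pi)h^2=\pi m/4=3\gamma$,
$$\Sigma=\mathbb EZZ^\top=3\gamma\big\{I+v_0v_0^\top+\epsilon\tau(v_0v_k^\top+v_kv_0^\top)\big\}.$$
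The eigenvalues of the matrix in braces belong to $\{1,(3\pm\sqrt{1+4\tau^2})/2\}$ and so exceed $1/3$. Its diagonal entries are at most $2$. Lemma 1 therefore turns each $\theta$ into a model $P_\theta\in\mathcal P$. All these models have the same $f$ and the same dictionary, and $\Psi\succeq2\gamma I$ in each.

We have $\mathbb E(UZ)=\sqrt{3\gamma(1-\pi)}\,v_0$. By Lemma 1, the risk minimizer under $P_\theta$ is $\lambda^\theta=\lambda(u^\theta)$, where
$$u^\theta=\alpha(v_0-\epsilon\tau v_k),\qquad\alpha=\frac1{2-\tau^2}\sqrt{\frac{1-\pi}{3\gamma}}\ge\frac1{\sqrt{24\gamma}}.$$
Thus $M(\lambda^\theta)=4m\le s$, and
$$R(\lambda^\theta)=\mathbb EU-\langle u^\theta,\mathbb E(UZ)\rangle=(1-\pi)\frac{1-\tau^2}{2-\tau^2}\le1-\tau^2.$$

For $\theta\ne\theta'$,
$$|\lambda^\theta-\lambda^{\theta'}|_2\ge\alpha\tau,\qquad|\lambda^\theta-\lambda^{\theta'}|_1=2\alpha\tau\sqrt m\ge\frac{2\tau}{13}\sqrt{s/\gamma}.$$
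Under $P_\theta$ we have $R(\lambda)-R(\lambda^\theta)\ge2\gamma|\lambda-\lambda^\theta|_2^2$. If (4) fails, then $|\hat\lambda-\lambda^\theta|_2<\alpha\tau/2$. Hence the events $A_\theta=\{\text{(4) fails for the model }P_\theta\}$ are disjoint. The same is true for (5).

Let $P_0$ be the law obtained with uniform $\xi$. Then
$$\int\Big(\frac{dP_\theta}{dP_0}\Big)^2dP_0=1+\pi\tau^2,\qquad\int\sqrt{dP_{(1,1)}\,dP_{(1,-1)}}=1-\pi+\pi\sqrt{1-\tau^2}\ge1-\pi\tau^2.$$
If every $A_\theta$ had probability at least $1-\delta$ under $P_\theta^n$, Lemma 2 would give
$$10n\pi\tau^2\ge\log(2N/\delta)\ge\log\frac M{s\delta}\ge\frac\ell2.$$
But $10n\pi\tau^2\le120s\ell/(2000m)\le0.42\,\ell$, a contradiction. ∎

*Proof of Theorem 2.* Divide $Y$ by $\sqrt V$ and the $f_j$ by $L$, and write $\gamma$ for $\gamma/L^2$. Then $|f_j|\le1$, $\|f\|\le1$, $\mathbb EW^2\le1$ and $\Psi\succeq\gamma I$. With $S=s/\gamma\ge1$ we have $\rho=S\ell/n$, and (6) becomes
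$$R(\hat\lambda)+\sqrt{\bar\rho/S}\,|\hat\lambda-\lambda|_1\le R(\lambda)+C\bar\rho.\tag{9}$$

Let $r_k=20^{-k}S^{-1/2}$. Let $K$ be the largest $k\ge1$ with $nr_k^2\ge10^{13}\ell$, and let $K=0$ if there is none. In both cases $\bar\rho\le r_K^2S\le C\bar\rho$.

Start from $x^{(0)}=0$. For $k=1,\dots,K$, let $x^{(k)}$ be the output of the procedure of Lemma 3, run on fresh observations with
$$x^\circ=x^{(k-1)},\quad r=r_k,\quad D=960r_kS,\quad\beta=10^{-6}r_k,\quad q=\lceil\ell\rceil+1+K-k,\quad T=\lceil q/\beta^2\rceil.$$
Set $\hat\lambda=x^{(K)}$. If $K\ge1$, the number of observations used is at most
$$2\cdot10^{12}r_K^{-2}\sum_{i\ge0}(3\ell+i)400^{-i}\le10^{13}\ell r_K^{-2}\le n.$$
The conclusion of Lemma 3 holds at all stages, except on an event of probability at most $3\sum_{i\ge0}e^{-\ell-1-i}\le\delta$. We work outside this event.

Define the norm $|u|_{(s)}=\max(|u|_1,\sqrt s|u|_2)$. At each stage $q\ge\log(M/s)$, so interpolation shows that the norm $\nu$ of Lemma 3 satisfies
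$$|u|_1\le\nu(u)\le M^{1/q}|u|_1^{1-2/q}|u|_2^{2/q}\le(M/s)^{1/q}|u|_{(s)}\le e|u|_{(s)}.\tag{10}$$
We prove by induction that
$$R(x^{(k)})+r_k|x^{(k)}-\lambda|_{(s)}\le R(\lambda)+8r_k^2S\qquad\text{whenever }M(\lambda)\le s.\tag{11}$$
The case $k=K$ gives (9).

For $k=0$, we have $r_0|\lambda|_{(s)}=\sqrt\gamma|\lambda|_2\le\|\mathsf f_\lambda\|\le1+\sqrt{R(\lambda)}$ and $R(0)\le1$. This implies (11).

Assume (11) for $k-1$, and use the notation of stage $k$, so that $\bar x=x^{(k)}$. Taking $\lambda=0$ in the induction hypothesis gives $R(x^\circ)\le9$. Also $r^2S\le1/400$, $2rD\le5$ and $34\beta D\le r^2S/30$. Lemma 3 with $x=x^\circ$ therefore yields
$$1+\bar R\le15+(1+\bar R)/30,$$
whence $1+\bar R\le16$. Since $R(\bar x)\le\bar R$, Lemma 3 now gives
$$R(\bar x)+\gamma|\bar x-x|_2^2+2r(|\bar x|_1-|x|_1)\le R(x)+r^2S\qquad\forall x\in B.\tag{12}$$
Fix $\lambda$ with $M(\lambda)\le s$, and put $t=|x^\circ-\lambda|_{(s)}$.

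*Case $t\le D/3$.* By (10), $\lambda\in B$. With $u=\bar x-\lambda$ we have $|\bar x|_1-|\lambda|_1\ge|u|_1-2\sqrt s|u|_2$. Hence (12) gives
$$R(\bar x)+r|u|_{(s)}\le R(\lambda)+r^2S+5r\sqrt s|u|_2-\gamma|u|_2^2\le R(\lambda)+8r^2S.$$

*Case $t>D/3$.* Here $t>16r_{k-1}S$, so the induction hypothesis gives
$$R(x^\circ)\le R(\lambda)-r_{k-1}t/2=R(\lambda)-10rt.$$
With $u=\bar x-x^\circ$ we have $|u|_1\le D$ and $r|u|_{(s)}\le rD+\gamma|u|_2^2+r^2S/4$. Applying (12) at $x=x^\circ$ and using $D<3t$, we get
$$R(\bar x)+r|\bar x-\lambda|_{(s)}\le R(x^\circ)+3rD+2r^2S+rt\le R(\lambda)+2r^2S.$$
This completes the induction. ∎

*Proof of Theorem 3.* Write $P_n$ for the sample mean and $P$ for the expectation, and let $\phi=(f_1,\dots,f_M)^\top$. The matrix Chernoff inequality [16] states that the average of $n$ i.i.d. positive semi-definite $M\times M$ matrices, with mean $I$ and norm at most $H$, has its spectrum in $[3/4,5/4]$ with probability at least $1-2Me^{-n/(48H)}$. We apply it to $\Psi^{-1/2}\phi(X_i)\phi(X_i)^\top\Psi^{-1/2}$, with $H=ML^2/\gamma$. By (7), with probability at least $1-\delta/2$,
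$$\tfrac34\Psi\preceq\Psi_n\preceq\tfrac54\Psi.\tag{13}$$

For $0\le k\le M$, let $\lambda^{(k)}$ minimize $R$ subject to $M(\lambda)\le k$. The function $\mathsf f_{\lambda^{(k)}}$ is an orthogonal projection of $f$, so $R(\lambda^{(k)})\le L^2$ and $|\lambda^{(k)}|_2\le L/\sqrt\gamma$. Consequently $f_j(f-\mathsf f_{\lambda^{(k)}})$ has variance at most $L^4$ and is bounded by $2L^3\sqrt{M/\gamma}$. Also $\mathbb E|f_j(X)W|^p\le b\,p!\,L^p$ for integers $p\ge2$.

Put $y=3\log(M/\delta)$. By Bernstein's inequality, each of these $M(M+2)$ variables has a sample mean within
$$C\Big\{L\sqrt{Vy/n}+\big(L+L^3\sqrt{M/\gamma}\big)y/n\Big\}$$
of its expectation, except with probability $2e^{-y}$. Under (7), with $C_1$ large, this quantity is at most $rc_0/8$. By a union bound, with probability at least $1-\delta/2$,
$$|P_n(f_jW)|\le\frac{rc_0}8,\qquad\big|(P_n-P)\{f_j(f-\mathsf f_{\lambda^{(k)}})\}\big|\le\frac{rc_0}8\qquad\forall j,k.\tag{14}$$

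Assume (13) and (14). Then $\|f_j\|_n\ge c_0/2$, and for every vector $u$ and index set $J$,
$$|u_J|_{1,n}\le\sqrt{\frac{5|J|}{4\kappa}}\,\|\mathsf f_u\|\le\sqrt{\frac{5|J|}{3\kappa}}\,\|\mathsf f_u\|_n.\tag{15}$$
Let $u=\hat\lambda-\lambda$, and let $J$ be the support of $\lambda$. We have $|\lambda|_{1,n}-|\hat\lambda|_{1,n}\le2|u_J|_{1,n}-|u|_{1,n}$. The first-order condition for (1) and (15) then give
$$2\|\mathsf f_u\|_n^2-2P_n\{(Y-\mathsf f_\lambda)\mathsf f_u\}+2r|u|_{1,n}\le6r\sqrt{M(\lambda)/\kappa}\,\min(\|\mathsf f_u\|,\|\mathsf f_u\|_n).\tag{16}$$
By (14), $2|P_n(W\mathsf f_u)|\le r|u|_{1,n}$. So the left side of (16) is at least
$$\|\mathsf f_{\hat\lambda}-f\|_n^2-\|\mathsf f_\lambda-f\|_n^2+\|\mathsf f_u\|_n^2+r|u|_{1,n}.$$
The inequality $6ax-x^2\le9a^2$ now proves (2).

For $\lambda=\lambda^{(k)}$, (13) and (14) show that the left side of (16) is at least $R(\hat\lambda)-R(\lambda^{(k)})+\frac12\|\mathsf f_u\|^2+r|u|_{1,n}$. Hence
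$$R(\hat\lambda)+r|\hat\lambda-\lambda^{(k)}|_{1,n}\le R(\lambda^{(k)})+18r^2k/\kappa.\tag{17}$$

Finally, take any $\lambda$, and put $k=M(\lambda)$, $k'=\min(2k,M)$ and $v=\lambda-\lambda^{(k)}$. The midpoint of $\lambda$ and $\lambda^{(k)}$ is $k'$-sparse, so $R(\lambda^{(k')})\le R(\lambda)-\frac14\|\mathsf f_v\|^2$. Averaging (17) for $k$ and $k'$ gives
$$R(\hat\lambda)+\frac r2|\hat\lambda-\lambda^{(k)}|_{1,n}\le R(\lambda)-\frac18\|\mathsf f_v\|^2+\frac{27r^2k}\kappa.$$
By (15), $\frac r2|v|_{1,n}\le r\sqrt{k/\kappa}\,\|\mathsf f_v\|\le\frac18\|\mathsf f_v\|^2+2r^2k/\kappa$. Adding the two inequalities proves (8). ∎

*Proof of Theorem 4.* By scaling, take $L=1$. Let $d$ be the largest power of two not exceeding $M/2$, so that $d>M/4$. Let $U=0$. With probability $4\gamma$, let $Z$ be one half of a uniformly chosen row of a $d\times d$ Hadamard matrix, and otherwise let $Z=0$. Then $\mathbb EZZ^\top=\gamma I$. Lemma 1 gives a model of $\mathcal P$ in which $f(X)=0$ and $|f_j(X)|\ge c_0$ almost surely.

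Let $Q$ count the rows absent from the sample. If $Q>0$, some $u\ne0$ is orthogonal to all observed values of $Z$. Along $\lambda=t\lambda(u)$, $t\to\infty$, the right side of (2) stays bounded and the left side diverges. So (2) fails on $\{Q>0\}$.

Each row has probability $p=4\gamma/d\leq 1/64$. Suppose that $n\le M\log(M/\delta)/(80\gamma)$. Since $M/\delta\ge32$,
$$\mathbb EQ=d(1-p)^n\ge de^{-2np}\ge\frac M4\Big(\frac M\delta\Big)^{-2/5}=\frac\delta4\Big(\frac M\delta\Big)^{3/5}\ge2\delta.$$
Moreover, $\mathbb EQ^2=\mathbb EQ+d(d-1)(1-2p)^n\le\mathbb EQ+(\mathbb EQ)^2$. The Cauchy–Schwarz inequality gives $\mathbb P(Q>0)\ge\mathbb EQ/(1+\mathbb EQ)>\delta$, a contradiction. This proves the first claim.

For the second, Markov's inequality gives $\|\mathsf f_{\lambda(e_1)}\|_n^2\le2\gamma$ with probability at least $1/2$. Take a sample for which this bound and (2) both hold. Averaging (2) over $\lambda=\pm t\lambda(e_1)$ gives
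$$wc_0t\le2C_0\gamma t^2+2\Delta\qquad\forall t>0.$$
The choice $t=wc_0/(4C_0\gamma)$ finishes the proof. ∎

## 6 Technical lemmas

**Lemma 1.** *Assume $L=1$, (3) and $2d\le M$. Let $X=(U,Z,\eta)$ take values in $\{0,1\}\times[-\frac12,\frac12]^d\times\{-1,1\}^M$, with $\eta$ uniform and independent of $(U,Z)$. Put $W=0$, $f(X)=U$ and*
$$f_{2i-1}(X)=c_0\eta_i+Z_i,\quad f_{2i}(X)=c_0\eta_i-Z_i\quad(i\le d),\qquad f_j(X)=c_0\eta_j\quad(j>2d).$$
*Suppose that $\Sigma=\mathbb EZZ^\top$ satisfies $\Sigma\succeq\gamma I$ and $\max_i\Sigma_{ii}\le6\gamma$. Then the model belongs to $\mathcal P$ and $\Psi\succeq2\gamma I$. For $u\in\mathbb R^d$, let*
$$\lambda(u)=\tfrac12(u_1,-u_1,\dots,u_d,-u_d,0,\dots,0).$$
*Then $\mathsf f_{\lambda(u)}(X)=\langle u,Z\rangle$ and $\lambda^*=\lambda(\Sigma^{-1}\mathbb E(UZ))$.*

*Proof.* Assumptions (A1), (A2) and the formula for $\mathsf f_{\lambda(u)}$ are immediate. Given $\lambda$, put $u_i=\lambda_{2i-1}-\lambda_{2i}$ and $u'_i=\lambda_{2i-1}+\lambda_{2i}$. Then
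$$\|\mathsf f_\lambda\|^2=u^\top\Sigma u+c_0^2|u'|_2^2+c_0^2\sum_{j>2d}\lambda_j^2\ge2\gamma|\lambda|_2^2.$$
Since $c_0^2\le\|f_j\|^2\le c_0^2+6\gamma\le2c_0^2$, Assumption (A3) follows. For $u=\Sigma^{-1}\mathbb E(UZ)$, the residual $U-\langle u,Z\rangle$ is orthogonal to all coordinates of $Z$ and $\eta$, hence to the dictionary. ∎

**Lemma 2.** *Let $0\le x\le1/2$. Consider $K\ge2$ laws $P_\theta\ll P_0$ with $\int(dP_\theta/dP_0)^2dP_0\le1+x$, two of which have Hellinger affinity at least $1-x$. If there are disjoint events with $P_\theta^n(A_\theta)\ge1-\delta$ for all $\theta$, where $\delta\le1/16$, then $\log(K/\delta)\le10nx$.*

*Proof.* Some $\theta$ has $P_0^n(A_\theta)\le1/K$. The Cauchy–Schwarz inequality gives $(1-\delta)^2\le e^{nx}/K$. As $(1-\delta)^2\ge K^{-1/2}$, we get $\log K\le2nx$.

For the two distinguished laws, split the affinity of the product measures over one of their events and its complement. By Cauchy–Schwarz each part is at most $\sqrt\delta$. Therefore
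$$e^{-2nx}\le(1-x)^n\le2\sqrt\delta\le\delta^{1/4},$$
so $\log(1/\delta)\le8nx$. Independent randomization affects neither computation. ∎

For the last lemma, assume $|f_j|\le1$ and $\mathbb EW^2\le1$, and let $\phi=(f_1,\dots,f_M)^\top$. Fix $x^\circ\in\mathbb R^M$, numbers $D,\beta>0$ and $0<r\le1$, and integers $q\ge2$ and $T\ge q/\beta^2$. Put
$$\nu(u)=M^{1/q}|u|_{q/(q-1)},\qquad B=\{x:\nu(x-x^\circ)\le D\}.$$
For $t=1,\dots,T$, define
$$x_t=\arg\min_{x\in B}\Big\{\beta D\sum_{i<t}\langle g_i,x\rangle+\frac q2\nu(x-x^\circ)^2\Big\},\qquad g_t=a_t\phi(X_t)+r\,\mathrm{sign}(x_t),$$
where $a_t$ is $\mathsf f_{x_t}(X_t)-Y_t$ truncated to $[-1/\beta,1/\beta]$. The output is $\bar x=T^{-1}\sum_tx_t$. Write $\bar R=T^{-1}\sum_tR(x_t)$.

**Lemma 3.** *With probability at least $1-3e^{-q}$, for all $x\in B$,*
$$\bar R-R(x)+\|\mathsf f_{\bar x-x}\|^2+2r(|\bar x|_1-|x|_1)\le34\beta D(1+\bar R).$$

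*Proof.* Let $\mathbb E_t$ denote expectation given the first $t-1$ observations. Put
$$\sigma_t^2=\mathbb E_t(\mathsf f_{x_t}(X_t)-Y_t)^2\le1+R(x_t),\qquad\bar\sigma^2=T^{-1}\sum_t\sigma_t^2.$$
We have $|u|_1\le\nu(u)$, and the dual norm is $\nu_*(g)=M^{-1/q}|g|_q\le|g|_\infty$. Decompose
$$\tfrac12\nabla R(x_t)+r\,\mathrm{sign}(x_t)=g_t-b_t-\varepsilon_t,$$
where $b_t=\mathbb E_t(a_t\phi(X_t))-\frac12\nabla R(x_t)$ and $\varepsilon_t=a_t\phi(X_t)-\mathbb E_t(a_t\phi(X_t))$. We treat the three terms in turn.

*The term $g_t$.* The function $\frac q2\nu^2$ is $1$-strongly convex with respect to $\nu$. The regret bound for follow-the-regularized-leader [14, Section 2] gives, for every sequence $(g_t)$ and every $x\in B$,
$$\sum_t\langle g_t,x_t-x\rangle\le\frac{qD}{2\beta}+\beta D\sum_t\nu_*(g_t)^2.$$
Since $\beta^2a_t^2\le1$, we have $\mathbb E_te^{\beta^2a_t^2}\le e^{2\beta^2\sigma_t^2}$. By Markov's inequality, $T^{-1}\sum_ta_t^2\le2\bar\sigma^2+1$ except with probability $e^{-q}$. As $\nu_*(g_t)^2\le2a_t^2+2$, we obtain
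$$T^{-1}\sum_t\langle g_t,x_t-x\rangle\le\beta D(4\bar\sigma^2+9/2).\tag{18}$$

*The term $b_t$.* Truncation changes a number $z$ by at most $\beta z^2$, so $|b_t|_\infty\le\beta\sigma_t^2$. Since $|x_t-x|_1\le2D$,
$$-T^{-1}\sum_t\langle b_t,x_t-x\rangle\le2\beta D\bar\sigma^2.\tag{19}$$

*The term $\varepsilon_t$.* For predictable vectors $y_t$ with $|y_t|_1\le1$, we have $|\beta a_t\langle\phi(X_t),y_t\rangle|\le1$. The bound $e^z\le1+z+z^2$ on $[-1,1]$ yields
$$\mathbb E\exp\Big(\beta\sum_t\langle\varepsilon_t,y_t\rangle-\beta^2T\bar\sigma^2\Big)\le1.\tag{20}$$
Take $y_t=(x^\circ-x_t)/D$. Except with probability $e^{-q}$,
$$T^{-1}\sum_t\langle\varepsilon_t,x^\circ-x_t\rangle\le\beta D(\bar\sigma^2+1).\tag{21}$$

Next take $y_t=\pm e_j$ in (20). The variables $\zeta_j=(\beta|\sum_t\varepsilon_{t,j}|-\beta^2T\bar\sigma^2)_+$ satisfy $\mathbb P(\zeta_j>z)\le2e^{-z}$. Hence $\mathbb E\nu_*(\zeta)^q\le2\,q!\le q^q$, and $\nu_*(\zeta)\le eq$ except with probability $e^{-q}$. In that case, for all $x\in B$,
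$$T^{-1}\sum_t\langle\varepsilon_t,x-x^\circ\rangle\le D\,\nu_*\Big(T^{-1}\sum_t\varepsilon_t\Big)\le\beta D(\bar\sigma^2+e).\tag{22}$$

Adding (18), (19), (21) and (22), and multiplying by two, gives
$$T^{-1}\sum_t\langle\nabla R(x_t)+2r\,\mathrm{sign}(x_t),x_t-x\rangle\le2\beta D(8\bar\sigma^2+9)\le34\beta D(1+\bar R).$$
Finally, $\langle\nabla R(x_t),x_t-x\rangle=R(x_t)-R(x)+\|\mathsf f_{x_t-x}\|^2$ and $\langle\mathrm{sign}(x_t),x_t-x\rangle\ge|x_t|_1-|x|_1$. Jensen's inequality completes the proof. ∎
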